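# A converse to the Gvozdenović–Laurent neighborhood bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neighborhood bound, conjectured by Gvozdenović and Laurent and proved by Liu and Meng, estimates level $r$ of the copositive hierarchy for the stability number by applying level zero to the graphs that remain after a stable set of size $r$ is fixed. We show that level zero is the smallest parameter that can play this role, among all parameters monotone under homomorphisms of complements. For every nonempty graph $H$ and every $r\ge1$, we construct a graph whose remaining graphs all map to $H$ in this sense and whose level-$r$ bound is exactly $r$ plus the level-zero bound of $H$. We also show that every rational sequence $t_0\ge\dots\ge t_{\alpha-1}=\alpha$ is the sequence of bounds of a graph with stability number $\alpha$ that attains the neighborhood bound at all levels. If $t_{\alpha-2}=\alpha$, this graph can be chosen without critical edges. The graphs are explicit but very large.

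## 1 Introduction

All graphs are finite and simple. A set of vertices is *stable* if it spans no edge. We write $\alpha(G)$ for the largest size of a stable set in $G$ and $\mathcal S_r(G)$ for the family of stable sets of size $r$. For $S\in\mathcal S_r(G)$, removing $S$ and its neighbors leaves a graph $G-N_G[S]$, which we call an *$r$-residual* of $G$. For $r\le\alpha(G)$, the largest stability number of an $r$-residual is $\alpha(G)-r$.

Attach a variable $x_v$ to each vertex, and put $s_G=\sum_v x_v$ and $Q_G=x^{\mathsf T}(I+A_G)x$, with $A_G$ the adjacency matrix. Call a polynomial *SOS* if it becomes a sum of squares under $x_v=z_v^2$. The hierarchy of de Klerk and Pasechnik [4] consists of the bounds

$$\vartheta^{(r)}(G)=\min\{t: s_G^r\,(tQ_G-s_G^2)\text{ is SOS}\},$$

with value $0$ for the graph without vertices. They are nonincreasing in $r$, and Baek and Vargas [2] proved that they reach $\alpha(G)$ by level $\alpha(G)-1$. Liu and Meng [10, Theorem 1] then proved the *neighborhood bound* conjectured by Gvozdenović and Laurent [8]:

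$$\vartheta^{(r)}(G)\le r+\max_{S\in\mathcal S_r(G)}\vartheta^{(0)}(G-N_G[S])\qquad(1\le r\le\alpha(G)).\tag{1}$$

Their certificate lies in the cone of Peña, Vera, and Zuluaga [11], where only linear forms in $x$ are squared. Level $r$ also allows squares of higher degree, and it sees how different residuals overlap. One might therefore hope to replace $\vartheta^{(0)}$ in (1) by a stronger local bound, at least for large $r$. We show that no natural replacement gains anything, even at a single graph.

Write $H'\preceq H$ if some map $V(H')\to V(H)$ sends distinct nonadjacent vertices to distinct nonadjacent vertices. Such a map is a homomorphism between the complements. A graph parameter $\beta$ is *monotone* if $H'\preceq H$ implies $\beta(H')\le\beta(H)$. Examples include the stability number, the Shannon capacity, the Lovász number, the fractional clique cover number, and every $\vartheta^{(r)}$.

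**Theorem 1.** *Let $H$ be a nonempty graph, let $r\ge1$ be an integer, and let $\varepsilon>0$. There is a graph $G$ such that $G-N_G[S]\preceq H$ for all $S\in\mathcal S_r(G)$, one of these residuals is isomorphic to $H$, and*

$$r+\vartheta^{(0)}(H)=\vartheta^{(r)}(G)\le\vartheta^{(0)}(G)\le r+\vartheta^{(0)}(H)+\varepsilon .$$

*In particular, $\alpha(G)=r+\alpha(H)$. If $\vartheta^{(0)}(H)$ is rational, one can take $\varepsilon=0$.*

**Corollary 2.** *Fix $r\ge1$. A monotone parameter $\beta$ satisfies*

$$\vartheta^{(r)}(G)\le r+\max_{S\in\mathcal S_r(G)}\beta(G-N_G[S])$$

*for every $G$ with $\alpha(G)\ge r$ if and only if $\beta(H)\ge\vartheta^{(0)}(H)$ for every graph $H$.*

For example, take $H=C_5$, for which $\vartheta^{(0)}(H)=\sqrt5$ and $\vartheta^{(1)}(H)=2$. For each $r$ we obtain a graph with stability number $r+2$ whose $r$-residuals all map to the five-cycle and whose level-$r$ bound is exactly $r+\sqrt5$.

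Equality in (1) can also hold at all levels at once, with arbitrary rational values. As usual, $G$ is *acritical* if no single edge deletion increases $\alpha(G)$.

**Theorem 3.** *Let $\alpha\ge2$ be an integer and let $t_0\ge t_1\ge\dots\ge t_{\alpha-1}=\alpha$ be rational. There is a graph $G$ with $\alpha(G)=\alpha$ and*

$$\vartheta^{(r)}(G)=t_r\qquad(0\le r\le\alpha-1)$$

*for which (1) is an equality for every $1\le r\le\alpha$. If $t_{\alpha-2}=\alpha$, then $G$ can be chosen acritical.*

Level $\alpha-2$ is exact on acritical graphs [10, Corollary 3]. Theorem 3 thus determines exactly which rational sequences the hierarchy produces, both on all graphs and on acritical graphs.

The closest earlier lower bounds are due to Vargas, Vera, and Dickinson [14], who give graphs that need level $\alpha-1$ in the smaller cones of [11]. They also discuss an icosahedral example whose levels zero and one are both numerically $3.2361\approx1+\sqrt5$ [14, Example 3.8]. It is a precursor of the case $H=C_5$, $r=1$. Shen and Zhong [13, Section 13] ask for a graph whose bound improves strictly at a prescribed high level, and Theorem 3 supplies one.

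Our lower bounds allow any nonzero multiplier of degree $r$ with nonnegative coefficients in place of $s_G^r$. Consequently, Theorems 1 and 3 also hold for the hierarchy of [11] and for the hierarchy with variable multipliers in [14].

The construction has three steps. We start with formal moments of a matching that has a possibly nonintegral number of blocks. We then label the blocks so that any $r$ labeled blocks determine a map from their extensions to $H$, while fewer than $r+1$ labels reveal nothing about the values of these maps. Finally, a pigeonhole construction of Hodkinson and Otto [9] turns the resulting constraints into the edges of a graph. The main point is that both labeling steps preserve positive semidefiniteness exactly, although the moment matrices are singular.

## 2 Pseudodistributions

We use two known descriptions. A form of degree $r+2$ is SOS if and only if it is a sum of terms $x^\gamma q^2$ with $|\gamma|+2\deg q=r+2$; see [11] and [14, equation (2)]. At level zero, by [4],

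$$\vartheta^{(0)}(H)=\max\{\mathbf 1^{\mathsf T}X\mathbf 1: X\succeq0,\ X\ge0,\ \operatorname{tr}X=1,\ X_{uv}=0\text{ for }uv\in E(H)\}.\tag{2}$$

If $\phi$ witnesses $H'\preceq H$, the substitution $x_b\mapsto\sum_{\phi(v)=b}x_v$ turns $s_H$ into $s_{H'}$ and $Q_H$ into a form that is coefficientwise at most $Q_{H'}$. Hence each $\vartheta^{(r)}$ is monotone.

The *join* of several graphs is their disjoint union together with all edges between different parts. A feasible matrix in (2) for a join is block diagonal, so $\vartheta^{(0)}$ of a join is the maximum over its parts. For a disjoint union, (2) and the Cauchy–Schwarz inequality show that $\vartheta^{(0)}$ is at most the sum over the parts.

Let $D\ge2$ be an integer and let $t\ge D$ be real. A *pseudodistribution of degree $D$ and size $t$* on a finite set $V$ is a family of numbers $y_A\ge0$, indexed by the subsets of size at most $D$, such that $y_\varnothing=1$ and

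$$\sum_{v\notin A}y_{A+v}=(t-|A|)\,y_A\qquad(|A|<D),\tag{3}$$

$$\big(y_{S\cup A\cup B}\big)_{|A|,|B|\le d}\succeq0\qquad(|S|+2d\le D).\tag{4}$$

Here $A+v$ means $A\cup\{v\}$. The sets with $y_A>0$ are the *faces*. By (3), subsets of faces are faces. It suffices to check (4) when $S$ is a face, using only the sets $A\subseteq V\setminus S$ for which $S\cup A$ is a face.

Define a linear functional on polynomials of degree at most $D$ by $L(x^\gamma)=y_{\operatorname{supp}\gamma}$. With $s=\sum_v x_v$, condition (3) says that $L(fs)=tL(f)$ for $\deg f<D$. Condition (4) gives $L(x^\gamma q^2)\ge0$ for $|\gamma|+2\deg q\le D$.

**Lemma 4.** *Suppose that a pseudodistribution of degree $r+2$ and size $t$ on a subset of $V(G)$ has only stable faces. Let $p$ be a nonzero form of degree $r$ with nonnegative coefficients. If $p\,(\tau Q_G-s_G^2)$ is SOS, then $\tau\ge t$. In particular, $\vartheta^{(r)}(G)\ge t$.*

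*Proof.* Extend $y$ by zeros and put $F=\tau Q_G-s_G^2$. Since faces are stable, $L(fQ_G)=L(fs_G)$ for $\deg f\le r$. Therefore $L(fF)=t(\tau-t)L(f)$.

Let $0<\epsilon\le1$. The polynomial $p_\epsilon=p(x+\epsilon\mathbf 1)$ has nonnegative coefficients and a positive constant term, so $L(p_\epsilon)>0$. For a constant $c$ independent of $\epsilon$, the difference $F(x+\epsilon\mathbf 1)-F(x)$ is coefficientwise at most $\epsilon c(1+s_G)$. Translating the certificate by $\epsilon\mathbf 1$ gives a sum of terms $x^\gamma q^2$ of degree at most $r+2$. Thus

$$0\le L\big(p_\epsilon\,F(x+\epsilon\mathbf 1)\big)\le L(p_\epsilon)\big(t(\tau-t)+\epsilon c(1+t)\big).$$

Divide by $L(p_\epsilon)$ and let $\epsilon\to0$. □

The case $|S|=D-2$, $d=1$ of (4) has a probabilistic form. For $a\ge2$, call an exchangeable pair $(u,v)$ of finitely valued random variables *$a$-admissible* if

$$\mathbb E\,g(u)g(v)\ge-\frac{\mathbb E\,g(u)^2}{a-1}\qquad\text{for all real functions }g.$$

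Equivalently, the self-adjoint operator $g\mapsto\mathbb E[g(v)\mid u]$ has its spectrum in $[-1/(a-1),1]$. This interval is closed under multiplication. Hence, if $(u,v)$ and $(u',v')$ are independent $a$-admissible pairs, then $((u,u'),(v,v'))$ is $a$-admissible.

Suppose that $y\ge0$ satisfies (3), that $S$ is a face of size $D-2$, and that $a=t-|S|$. The *pair of $y$ at $S$* is the random ordered pair of distinct elements outside $S$ with

$$\Pr(u,v)=\frac{y_{S+u+v}}{a(a-1)y_S}.$$

Consider the matrix (4) with $d=1$, indexed by $\varnothing$ and the singletons outside $S$. By (3), the row of $\varnothing$ is $1/a$ times the sum of the other rows. On the singletons, the quadratic form is $ay_S\big(\mathbb E\,g(u)^2+(a-1)\mathbb E\,g(u)g(v)\big)$. So this matrix is positive semidefinite exactly when the pair of $y$ at $S$ is $a$-admissible.

Our starting point is the graph $\Gamma(n,m)$ whose vertices are the $m$-subsets of $[n]$, called *blocks*, with intersecting blocks adjacent. Its stable sets are the *matchings*. With $h_i=\sum_{P\ni i}x_P$, we have

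$$\frac nm Q_\Gamma-s_\Gamma^2=\frac n{m^2}\Big(mQ_\Gamma-\sum_i h_i^2\Big)+\frac1{m^2}\sum_{i<j}(h_i-h_j)^2 .$$

The first bracket has nonnegative coefficients, so

$$\vartheta^{(0)}(\Gamma(n,m))\le n/m.\tag{5}$$

Write $(t)_k=t(t-1)\cdots(t-k+1)$. For $m=1$, the next statement follows from Grigoriev's knapsack bound [6]. For $m=2$ and $\delta=0$, it is Potechin's bound for the parity principle [12]. Au, Lindzey, and Tunçel [1] study hypergraph matchings in the Lovász–Schrijver hierarchy. The use of a transposition to lower the degree also appears in [3, Section 3.4], for ideal membership.

**Proposition 5.** *Let $t\ge D\ge2$, and let $n,m$ be positive integers such that $\delta=n-tm$ is either zero or at least $D$. Set*

$$y_M=\frac{(t)_k\,(m!)^k}{(n)_{km}}$$

*for matchings $M$ with $k\le D$ blocks, and $y_M=0$ for sets that are not matchings. Then $y$ is a pseudodistribution of degree $D$ and size $t$.*

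*Proof.* A matching with $k$ blocks has $\binom{n-km}{m}$ extensions, which gives (3). Fixing a matching $S$ and dividing by $y_S$ replaces $(n,t)$ by $(n-|S|m,\,t-|S|)$ and leaves $\delta$ unchanged. It therefore suffices to prove the following claim: if $t\ge2d$ and $\delta\in\{0\}\cup[d,\infty)$, then the matrix $Y=(y_{M\cup M'})$ on matchings of size at most $d$ is positive semidefinite. We use induction on $d$, the case $d=0$ being trivial.

Fix distinct $i,j\in[n]$. Call a matching *separating* if one of its blocks contains exactly one of $i,j$. We first treat the submatrix of $Y$ on separating matchings. For a matching $K$ that does not cover $j$, put $y^j_K=y_K\,\delta/(n-|K|m)$. Put $y^j_K=0$ for all other sets $K$, and define $y^i$ in the same way. For separating $M,M'$ and $K=M\cup M'$,

$$y_K=\sum_{\substack{P\ni i,\ P'\ni j\\P\cap P'=\varnothing}}y_{K\cup\{P,P'\}}+\sum_{P\ni i,\ P\not\ni j}y^j_{K\cup\{P\}}+\sum_{P\ni j,\ P\not\ni i}y^i_{K\cup\{P\}}.\tag{6}$$

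In a nonzero term, each of $M,M'$ contains one of the adjoined blocks. So the matchings involved have at most $2d$ blocks in the first sum and at most $2d-1$ in the others.

To verify (6), note that both sides vanish unless $K$ is a matching. If $K$ covers both points, it covers them by different blocks, and the only nonzero term on the right is $y_K$. If $K$ has $k$ blocks and covers only $i$, the three sums are

$$y_K\frac{(t-k)m}{n-km},\qquad y_K\frac{\delta}{n-km},\qquad 0,$$

which add up to $y_K$. The remaining case is symmetric.

Regard each summand of (6) as a matrix in $(M,M')$, discard its zero rows and columns, and remove the adjoined blocks from $M$ and $M'$. Up to repeated rows and columns, we get a nonnegative multiple of a principal submatrix of the matrix in the claim for $d-1$. In the first sum, its parameters are $(n-2m,t-2)$, with the same $\delta$. The other two sums vanish if $\delta=0$. Otherwise their parameters are $(n-m-1,t-1)$, which replaces $\delta$ by $\delta-1\ge d-1$, and the factor is $t\,m!\,\delta/(n)_{m+1}$. By induction, $Y$ is positive semidefinite on separating matchings.

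Now let $\Delta=\sum_\rho(I-\rho)$, where $\rho$ ranges over the transpositions of $[n]$, acting on matchings. This matrix is positive semidefinite, and $Y$ commutes with every $\rho$. So it is enough to test $Y$ on the eigenspaces of $\Delta$. If $\Delta q=\lambda q$ with $\lambda>0$, then

$$2\lambda\,q^{\mathsf T}Yq=\sum_\rho(q-\rho q)^{\mathsf T}Y(q-\rho q)\ge0,$$

because $q-\rho q$ is supported on matchings that separate the two points exchanged by $\rho$.

If $\Delta q=0$, then $q_M=c_{|M|}$ depends only on $|M|$. Modulo the relations $x_P^2=x_P$, the $k$th elementary symmetric polynomial equals $\binom sk$. Since $L(s^j)=t^j$ for $j\le 2d$, we obtain $q^{\mathsf T}Yq=\big(\sum_kc_k\binom tk\big)^2\ge0$. □

## 3 Lifting a pseudodistribution to a graph

Let $y$ be a pseudodistribution of degree $D$ and size $t$ on $V$. Discarding elements if necessary, we assume that every singleton is a face. Fix an integer $\ell$ so large that

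$$\eta:=\sqrt{D/\ell}\le\min\{2^{-|V|},\,1/t\}.$$

The elements of $V\times[\ell]$ are called *sites*. A *labeling scheme* has a finite set of *keys*. Each key comes with a finite alphabet and a set of sites, its *holders*, which lie over distinct elements of $V$. A *label* $\omega_v$ of $v$ consists of an index $i_v\in[\ell]$ and an *entry* from the alphabet of each key held by $(v,i_v)$.

For each face $A$, the scheme specifies random labels $\omega_A=(\omega_v)_{v\in A}$ as follows. The indices are independent and uniform, and they select a set $T$ of sites. The entries are then drawn from a law $\mu_T$. The *column* of a key consists of its entries at the sites of $T$. A key is *full* on $T$, or on $A$, if all its holders lie in $T$. We require two properties.

- **Consistency.** For $T'\subseteq T$, the restriction of $\mu_T$ to $T'$ is $\mu_{T'}$.
- **Independence.** Under $\mu_T$, the column of any key that is not full is independent of all the other columns taken together.

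The *lift* $\hat y$ lives on the set $\hat V$ of labeled elements $(v,\omega_v)$. It assigns the value $y_A\Pr(\omega_A=\sigma)$ to a face $A$ with labels $\sigma$, and zero to all other sets. By consistency, $\hat y$ satisfies (3). To prove (4), we first show that columns which are not full carry little information from one set to another. All norms are $L^2$ norms.

**Lemma 6.** *Let $A\cup B$ be a face, and let $f=f(\omega_A)$ and $g=g(\omega_B)$. Let $\mathcal F$ consist of the indices on $A$, the labels $\omega_{A\cap B}$, and the columns of the keys that are full on $A$. Then $f^\circ=\mathbb E[f\mid\mathcal F]$ satisfies*

$$|\mathbb E\,(f-f^\circ)g|\le\eta\|f\|\|g\|.$$

*Proof.* Condition on a value of $\mathcal F$, and call a key *open* if it is not full on $A$. The columns of the open keys on $A$ are still independent, since the conditioning fixes some entries in each of them separately. The Efron–Stein decomposition [5] gives an orthogonal sum $f-f^\circ=\sum_{R\ne\varnothing}f_R$ over sets of open keys. Here $f_R$ depends only on the columns in $R$ and has mean zero in each of them.

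By consistency, the tuple $j$ of indices on $B\setminus A$ is independent of $\omega_A$. Let $K(j)$ be the set of open keys with a holder among the sites selected by $j$. Each key belongs to $K(j)$ with probability at most $D/\ell$.

An open key outside $K(j)$ is not full on $A\cup B$, and $g$ sees only those of its entries that $\mathcal F$ has fixed. Averaging over its column shows that $\mathbb E[f_Rg\mid\mathcal F,j]=0$ unless $R\subseteq K(j)$. Thus $\mathbb E\,(f-f^\circ)g=\mathbb E\,hg$, where $h=\sum_{\varnothing\ne R\subseteq K(j)}f_R$. By orthogonality, $\mathbb E[h^2\mid\mathcal F]\le(D/\ell)\,\mathbb E[f^2\mid\mathcal F]$. The Cauchy–Schwarz inequality finishes the proof. □

The next proof uses an approximately orthogonal decomposition of the kind familiar from high-dimensional expanders [7]. We apply it to functions with values in the Gram space of $y$, so that small errors are harmless even when (4) is singular.

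**Lemma 7.** *Let $k+2d\le D$. Suppose that no key is ever full on a face of size at most $k+d$. Then $\hat y$ satisfies (4) for this $d$ and all sets of size $k$.*

*Proof.* In Lemma 6, suppose that $|A|\le k+d$. Then $f^\circ$ depends only on $\omega_{A\cap B}$ and the indices on $A\setminus B$, and these indices are independent of $\omega_B$. Hence

$$\mathbb E[f\mid\omega_{A\cap B}]=0\quad\Longrightarrow\quad|\mathbb E\,fg|\le\eta\|f\|\|g\|.\tag{7}$$

Fix a face of $\hat y$ of size $k$, consisting of a face $S$ of $y$ with labels $\sigma$. From now on, all expectations are conditional on $\omega_S=\sigma$. When $S\subseteq A\cap B$, statement (7) remains valid, as one sees by multiplying $f$ and $g$ by the indicator of this event. Summing over coordinates extends it to vector-valued functions.

Let $\mathcal A$ be the family of sets $A\subseteq V\setminus S$ such that $|A|\le d$ and $S\cup A$ is a face. A test vector for the lifted matrix is a family of functions $q_A(\omega_A)$, $A\in\mathcal A$. Its quadratic form is $\Pr(\omega_S=\sigma)$ times

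$$\Phi=\sum_{A,B}y_{S\cup A\cup B}\,\mathbb E\,q_Aq_B,$$

where the sum is over the pairs for which $S\cup A\cup B$ is a face. By (4) for $y$, there are vectors $z_A$ with $\langle z_A,z_B\rangle=y_{S\cup A\cup B}$ for all $A,B\in\mathcal A$.

For $I\in\mathcal A$, let $W_I$ be the space of functions of $\omega_I$ that are orthogonal to all functions of $\omega_J$ for every $J\subsetneq I$. By induction on $|A|$, we can write $q_A=\sum_{I\subseteq A}q_{A,I}$ with $q_{A,I}\in W_I$. Put $f_I=\sum_{A\supseteq I}q_{A,I}\,z_A$. Then

$$\Phi=\sum_{I,J}\mathbb E\langle f_I,f_J\rangle,$$

with the sum over the pairs for which $S\cup I\cup J$ is a face.

If $I\not\subseteq J$, then $\mathbb E[f_I\mid\omega_{I\cap J}]=0$. So (7) applies, in one order or the other, to every term with $I\ne J$. It follows that

$$\Phi\ge\sum_I\|f_I\|^2-\eta\Big(\sum_I\|f_I\|\Big)^2\ge\big(1-\eta2^{|V|}\big)\sum_I\|f_I\|^2\ge0.\qquad\square$$

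The faces of $y$ need not be the stable sets of a graph. We repair this with a version of the conformal cover of Hodkinson and Otto [9].

**Proposition 8.** *Every pseudodistribution $y$ has a lift $\hat y$ that is a pseudodistribution of the same degree and size, together with a graph $G$ on $\hat V$, such that every face of $\hat y$ is stable in $G$ and every stable set of $G$ projects bijectively onto a face of $y$.*

*Proof.* The keys are the sets $U$ of sites over distinct elements, with $2\le|U|\le D+1$, whose projection is not a face. The holders of $U$ are its members, and its alphabet is $\{1,\dots,|U|-1\}$.

If $T$ lies over a face, then $T\cap U$ is a proper subset of $U$. Let the column of $U$ be a uniformly random injection from $T\cap U$ to the alphabet, independently for different keys. This is a labeling scheme in which no key is ever full. By Lemma 7, $\hat y$ is a pseudodistribution.

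Make two distinct labeled elements adjacent if they lie over the same element of $V$, or if they have equal entries for a key that both hold. Faces of $\hat y$ are then stable. Conversely, the sites of a stable set cannot form a key $U$, since that would require $|U|$ distinct entries from an alphabet of size $|U|-1$. So every stable set of size at most $D+1$ projects bijectively onto a face. Faces have size at most $D$, and hence there are no larger stable sets. □

## 4 Proof of the converse

Let $a=\vartheta^{(0)}(H)\ge2$, and let $X$ be optimal in (2). Rescaling the rows and columns of $X$ shows that $z^{\mathsf T}Xz\le a\sum_bX_{bb}z_b^2$ for every positive vector $z$, with equality at $z=\mathbf 1$. Differentiating there gives the standard identity $\sum_cX_{bc}=aX_{bb}$. Consequently

$$w(b,c)=\frac{X_{bc}}{a-1}\qquad(b\ne c)$$

is a symmetric probability distribution on ordered pairs of distinct nonadjacent vertices of $H$. Its marginal is $\pi(b)=X_{bb}$. Since $X\succeq0$, a pair with law $w$ is $a$-admissible. We use additive secret sharing to place this pair at every face of size $r$.

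**Proposition 9.** *Let $r\ge1$ and $a=\vartheta^{(0)}(H)\ge2$. Every pseudodistribution $y$ of degree $r+2$ and size $r+a$ has a lift $\hat y$ that is a pseudodistribution with the following property. For each face $\hat S$ of $\hat y$ of size $r$, there is a map*

$$c:\{\xi\notin\hat S:\hat S+\xi\text{ is a face}\}\to V(H)$$

*such that $c(\xi)$ and $c(\zeta)$ are distinct and nonadjacent whenever $\hat S+\xi+\zeta$ is a face of size $r+2$.*

*Proof.* Identify $V(H)$ with a cyclic group, which will be the alphabet of every key. The keys are the pairs $(E,e)$, where $E$ is a set of $r+1$ sites over distinct elements and $e\in E$. The holders of $(E,e)$ are the members of $E$. The *secret* of a full key is the sum of its column.

To define $\mu_T$, first choose the secrets. If $|T|\le r$, there are none. If $|T|=r+1$, they are independent with law $\pi$. If $|T|=r+2$, the full keys split into the couples

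$$(T-e',\,e),\quad(T-e,\,e')\qquad\big(\{e,e'\}\subseteq T\big).\tag{8}$$

Draw the two secrets of each couple from $w$, independently for different couples. In all cases, given the secrets, draw the columns independently and uniformly, subject to each full column having its prescribed sum.

The independence requirement is clear. For consistency, delete a site $e'$ from $T$. A full column that loses an entry becomes uniform, whatever its secret was. If $|T|=r+2$, the keys that remain full lie in different couples, so their secrets are independent with law $\pi$. Thus we have a labeling scheme.

No key is full on a face of size at most $r$. If $k+2d\le r+2$ and $d\ge1$, then $k+d\le r$ unless $(k,d)=(r,1)$. The case $d=0$ of (4) is just nonnegativity. By Lemma 7, it remains only to prove that the pair of $\hat y$ at each face of size $r$ is $a$-admissible.

Let $\hat S$ consist of a face $S$ with labels $\sigma$, and let $C$ be its set of sites. For an extension $\xi=(u,\omega_u)$ with site $e_u=(u,i_u)$, define $c(\xi)$ to be the secret of $(C+e_u,e_u)$. By (8), this map has the stated property. Let $b(\xi)$ be the tuple of the other secrets on $C+e_u$, namely those of the keys $(C+e_u,e)$ with $e\in C$.

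The pair of $\hat y$ at $\hat S$ is $(\xi,\zeta)=((u,\omega_u),(v,\omega_v))$, where $(u,v)$ is the pair of $y$ at $S$ and the labels are drawn conditionally on $\omega_S=\sigma$. The entries on $C$ are uniform whatever the secrets are, so this conditioning does not change the law of the secrets. By (8), the four random objects

$$(u,v),\qquad\big(c(\xi),c(\zeta)\big),\qquad\big(i_u,b(\xi)\big),\qquad\big(i_v,b(\zeta)\big)\tag{9}$$

are independent, and the second has law $w$.

Given a function $g$, write $g=g_0+g_1$, where $g_0(\xi)=\mathbb E[g(\xi)\mid u,c(\xi)]$. The first two objects in (9) are independent $a$-admissible pairs, so

$$\mathbb E\,g_0(\xi)g_0(\zeta)\ge-\frac{\|g_0\|^2}{a-1}.$$

Given $u$, $v$, the indices, and all secrets, the law of $\omega_v$ depends only on $v$, $i_v$, $b(\zeta)$, and $c(\zeta)$. Indeed, every column that is not full on $C+e_v$ is uniform there. Together with the independence in (9), this gives

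$$\mathbb E\big[g_1(\zeta)\mid u,v,i_u,b(\xi),c(\xi),c(\zeta)\big]=\mathbb E\big[g_1(\zeta)\mid v,c(\zeta)\big]=0.\tag{10}$$

In particular, $\mathbb E\,g_0(\xi)g_1(\zeta)=0$, and by symmetry $\mathbb E\,g_1(\xi)g_0(\zeta)=0$.

For fixed $u,v$, apply Lemma 6 with $A=S+u$ and $B=S+v$ to the functions $g_1(\xi)$ and $g_1(\zeta)$, extended by zero where $\omega_S\ne\sigma$. On the event $\omega_S=\sigma$, the function $f^\circ$ depends only on $i_u$, $b(\xi)$, and $c(\xi)$. By (10), it is orthogonal to $g_1(\zeta)$. Averaging the resulting estimate over $(u,v)$ and using Cauchy–Schwarz gives

$$|\mathbb E\,g_1(\xi)g_1(\zeta)|\le\eta\|g_1\|^2.$$

Since $\eta\le1/(r+a)\le1/(a-1)$, we conclude that

$$\mathbb E\,g(\xi)g(\zeta)\ge-\frac{\|g_0\|^2+\|g_1\|^2}{a-1}=-\frac{\|g\|^2}{a-1}.\qquad\square$$

*Proof of Theorem 1.* Put $a=\vartheta^{(0)}(H)$ and $t=r+a$. Let $H^+$ be $H$ with $r$ isolated vertices added, so that $\vartheta^{(0)}(H^+)\le t$. Suppose that a stable set of size $r$ in $H^+$ meets $H$ in $S'$. Its residual is $H-N_H[S']$ together with $|S'|$ isolated vertices. This is isomorphic to an induced subgraph of $H$, and it is $H$ itself when $S'=\varnothing$. If $H$ is complete, then $a=1$ and $\alpha(H^+)=t$, so $G=H^+$ proves the theorem.

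Otherwise $a\ge2$. Set $D=r+2\le t$. If $a$ is rational, choose $n,m$ with $n/m=t$. If not, take $n=\lceil tm\rceil+D$ with $m$ so large that $n/m\le t+\varepsilon$. Start with the pseudodistribution of Proposition 5, lift it by Proposition 9, and apply Proposition 8 to the result. We obtain a graph $G'$ with a pseudodistribution of degree $r+2$ and size $t$ whose faces are stable.

Each stable set of $G'$ projects bijectively onto a face of the intermediate lift, and from there onto a matching. The projection onto blocks shows that $G'\preceq\Gamma(n,m)$, so $\vartheta^{(0)}(G')\le n/m$ by (5). For $S\in\mathcal S_r(G')$, the first projection followed by the map $c$ of Proposition 9 shows that $G'-N_{G'}[S]\preceq H$.

Let $G$ be the join of $G'$ and $H^+$. Its $r$-residuals are those of its two parts, and $\vartheta^{(0)}(G)\le n/m$. Lemma 4 gives $\vartheta^{(r)}(G)\ge t$. The reverse inequality follows from (1) and the monotonicity of $\vartheta^{(0)}$. □

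*Proof of Corollary 2.* Sufficiency follows from (1). For necessity, apply the assumed inequality to the graph of Theorem 1, which gives $r+\vartheta^{(0)}(H)\le r+\beta(H)$. When $H$ has no vertices, use $r$ isolated vertices as $G$. □

## 5 Prescribed values and earlier exactness

To prescribe the whole sequence, we build one graph for each level and take their join. The neighborhood bound then shows that the parts do not interfere.

*Proof of Theorem 3.* Consider an index $j$ with $t_j>\alpha$. Then $j\le\alpha-2$, so $t_j\ge j+2$. Write $t_j=n_j/m_j$, and apply Propositions 5 and 8 with $D=j+2$. This gives a graph $G_j$ with $\alpha(G_j)\le j+2$ and a pseudodistribution of degree $j+2$ and size $t_j$ whose faces are stable. Its stable sets project bijectively onto matchings, so $G_j\preceq\Gamma(n_j,m_j)$.

Let $G$ be the join of these graphs and an edgeless graph on $\alpha$ vertices. Then $\alpha(G)=\alpha$. We have $\vartheta^{(r)}(G)\ge t_r$, by Lemma 4 if $t_r>\alpha$ and trivially if $t_r=\alpha$. By (5), $\vartheta^{(0)}(G)\le t_0$.

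Put $t_\alpha=\alpha$, and let $1\le r\le\alpha$. Every $r$-residual $R$ of $G$ is an $r$-residual of one part. There are three cases.

- If this part is the edgeless graph, then $r+\vartheta^{(0)}(R)=\alpha$.
- If it is $G_j$ with $j\ge r$, then $R\preceq\Gamma(n_j-rm_j,m_j)$. Hence $r+\vartheta^{(0)}(R)\le t_j\le t_r$.
- If it is $G_j$ with $j<r$, then $\alpha(R)\le1$, so $R$ is complete or has no vertices. Hence $r+\vartheta^{(0)}(R)=r+\alpha(R)\le\alpha$.

The right side of (1) is therefore at most $t_r$, and both sides equal $t_r$.

Finally, suppose that $t_{\alpha-2}=\alpha$. Then every $G_j$ in the join has stability number at most $\alpha-1$. If deleting an edge increased $\alpha(G)$, some set of $\alpha+1$ vertices would span exactly one edge. Such a set contains a stable set of size $\alpha$, so it does not lie in any $G_j$. It is too large to lie in the edgeless part. If it meets two parts, it spans at least $\alpha\ge2$ edges. Thus $G$ is acritical. □

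These graphs also show that the two conditions for earlier exactness in [10] give no control over the preceding level. For $\alpha\ge3$, an acritical graph is exact at level $\alpha-2$, yet its value at level $\alpha-3$ can be any rational number at least $\alpha$. Likewise, level $r$ is exact when all $r$-residuals are perfect [10, Corollary 2]. If $1\le r<\alpha$ and $t_r=\alpha$, every $r$-residual in our construction is complete or edgeless, while $t_{r-1}$ can be any rational number at least $\alpha$.

We have not tried to minimize the number of vertices, and we do not know whether $\varepsilon$ can be removed from Theorem 1 when $\vartheta^{(0)}(H)$ is irrational.

## Use of generative AI

The proofs and the text were produced by an AI system. They have not been independently reviewed or formally verified.
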